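# On the Conferencing Rates that Achieve the Upper Bound of the Diamond Relay Channel with Multi-Round Conferencing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the half-duplex discrete memoryless diamond relay channel whose relays may confer over any number of rounds. Huang, Jiang, and Cui showed that its full-cooperation upper bound is achieved when the relays can exchange their received signals losslessly. We ask how much less conferencing is enough. For independent source-to-relay links, under a nondegeneracy condition and with a unique optimal input on each hop, we prove an explicit necessary condition that holds for every relaying strategy. We also give a layered decode-and-forward (DF) scheme for arbitrary channels. When the optimal relay inputs determine each other, the two results meet for a class of first hops that includes erasure links and Z links with error probabilities at most 1/2. This gives the exact region of conferencing rates. With the same second hops and two independent binary symmetric links of crossover probability $p$, the least total rate exceeds the cut-set requirement by $\Theta(p)$ bits per source symbol. Lossless forwarding has an excess of $\Theta(p\log(1/p))$.

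## I. Introduction

The diamond relay channel [1] is a basic model of two-hop communication through two parallel relays. Relays are often also joined by a separate network, which can be modeled by conferencing links in the sense of Willems [2]. With unlimited links the relays act as one node, and the capacity depends only on the capacities of the two hops. A designer would like to know the smallest links that give the same performance.

Huang, Jiang, and Cui [3] derived a DF rate for the half-duplex channel with one round of conferencing. For discrete channels they showed that it meets the full-cooperation bound when the links carry $H(Y_1|Y_2)$ and $H(Y_2|Y_1)$ bits per source symbol, where $Y_1,Y_2$ are the relay observations [3, Theorem 3.2, Corollary 3.2]. They pointed out that this condition is only sufficient. Converse results for conferencing relays were later obtained for a noiseless first hop [4], [5].

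For a single one-way link, the question is Cover's relay problem [6]. It was solved for the Gaussian channel in [7], and for wide classes of discrete channels by Liu [8] and by El Gamal, Gohari, and Nair [9]. The method of [9] was recently applied to relays that do not confer [10]. In all of these converses, a relay's message depends only on its own observation.

Interaction changes the answer. Draper, Frey, and Kschischang [11] and Dabora and Servetto [12], [13] studied receivers that confer to decode a broadcast message. In the *two-step scheme*, one receiver forwards its signal, and the other decodes and returns a bin index. For erasure links, further rounds reduce the total rate [11]. For a common message, the recent multi-round outer bound of Farsani and Yu [14] coincides with the cut-set bound. To our knowledge, the least rate needed with interaction was unknown even for erasure links.

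In this paper, we allow any number of rounds in the discrete model of [3]. We obtain three results.

1) For independent source-to-relay links that satisfy the assumptions of Section II, we prove a necessary condition for achieving the upper bound. Besides information about the message, the links must carry an explicit amount of information about the channel noise.
2) We give a DF scheme that alternates conferencing with decoding. For the *flat* first hops defined in Section III-C, it meets the necessary condition when the optimal relay inputs determine each other. For erasure probabilities at most 1/2, we also find the least total rate for further second hops, including orthogonal links.
3) For two independent binary symmetric links with crossover probability $p$, we let the relays run a polar decoder jointly. When the optimal relay inputs determine each other, its excess over the cut-set requirement has the optimal order $\Theta(p)$.

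Section II describes the model, and Section III states the results. Section IV evaluates them, and Section V lists what remains open. The longer proofs are in the appendices.

Logarithms are to base 2. We write $h(\cdot)$ for the binary entropy, $D(\cdot\|\cdot)$ for relative entropy, $[a]^+=\max\{a,0\}$, and $\overline\lambda=1-\lambda$. The relay other than relay $i$ is relay $3-i$.

## II. Assumptions and System Model

All alphabets are finite. The first hop is a memoryless broadcast channel $W(y_1,y_2|x)$ with output $V=(Y_1,Y_2)$. The second hop is a memoryless multiple access channel (MAC) $p(y|x_1,x_2)$. The out-of-band link from relay $i$ to relay $3-i$ has capacity $C_{i,3-i}>0$.

A code uses $N=n+m$ channel symbols. The source maps a uniform message $M$ to $X^n$, and relay $i$ observes $Y_i^n$. The relays then exchange finitely many messages, each a function of its sender's observation and the earlier messages. The logarithms of the alphabet sizes of relay $i$'s messages sum to at most $NC_{i,3-i}$. The number of messages may grow with $N$. Finally, relay $i$ sends $X_i^m$, a function of $Y_i^n$ and the transcript $T$, and the destination estimates $M$ from $Y^m$. As in [3], blocks are pipelined, so the conference costs only delay.

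The capacity is the supremum of the rates $H(M)/N$ achievable with vanishing error probability, over all splits of $N$. Let

$$C_B=\max_{p(x)}I(X;V),\qquad C_M=\max_{p(x_1,x_2)}I(X_1,X_2;Y),$$

both assumed positive. By [3, Theorem 3.1], the capacity is at most

$$C_{\rm upper}=\lambda^*C_B=\overline{\lambda^*}C_M,\qquad \lambda^*=\frac{C_M}{C_B+C_M}. \tag{1}$$

We measure the links per source symbol by $c_{i,3-i}=C_{i,3-i}/\lambda^*$. The pair $(c_{12},c_{21})$ is *sufficient* if the capacity equals $C_{\rm upper}$. Let $c_{\rm sum}$ be the infimum of $c_{12}+c_{21}$ over sufficient pairs.

Sufficient pairs form a convex set, by time sharing. This set is closed among positive pairs, because scaling both links by $1-\delta$ retains at least a fraction $1-\delta$ of the capacity.

Let $p^*$ be an optimal first-hop input and $Q$ the resulting law of $V$. Unless stated otherwise, single-letter quantities are evaluated at optimal inputs. Our converse uses three assumptions.

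- **(A1)** The links are independent: $W(y_1,y_2|x)=W_1(y_1|x)W_2(y_2|x)$.
- **(A2)** Each hop has a unique optimal input distribution.
- **(A3)** Suppose $p^*(x)>0$, $y\ne y'$ lie in the support of $W_1(\cdot|x)$, and $z\ne z'$ lie in the support of $W_2(\cdot|x)$. Then

$$\frac{Q(y,z)\,Q(y',z')}{Q(y,z')\,Q(y',z)}\ne1. \tag{2}$$

The following first hops with independent links satisfy (A3). In each, the rows of $W$ are linearly independent, so $p^*$ is unique.

- *Erasure links* with $q\ge2$ inputs and erasure probabilities $\epsilon_i\in(0,1)$. The ratio in (2) is $q^{\pm1}$.
- *Z links*, which turn a 1 into a 0 with probability $\epsilon_i\in(0,1)$, and *binary symmetric links* with crossover probability $p\in(0,1/2)$. Here $\det Q=p^*(0)p^*(1)\det W_1\det W_2\neq0$.
- *Typewriter links*, which add a fair bit modulo $q\ge3$. The ratio in (2) is $4^{\pm1}$.

We call the second hop *coherent* if its optimal input is unique and makes $X_1$ and $X_2$ functions of each other. This is the discrete counterpart of beamforming.

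## III. Capacity Upper Bound and Achievable Rates

We first give a necessary condition for achieving (1), and then a general DF scheme. The last two subsections compare them for particular first hops.

### A. Capacity Upper Bound

The necessary condition has a message part and a noise part.

For the message part, let $X_0$ be the Gács–Körner common part of the optimal $(X_1,X_2)$, that is, the finest variable that is a function of each. Define

$$\mathcal T=\big\{(t_1,t_2)\in[0,1]^2:\ t_iC_M\ge I(X_i;Y),\ \ (t_1+t_2-1)C_M\ge I(X_0;Y)\big\},$$

$$F_i(t)=\min\big\{I(U;Y_{3-i}|Y_i):\ U-X-V,\ X\sim p^*,\ I(U;V)\ge tC_B\big\}.$$

Here $t_i$ is the fraction of the message that relay $i$ must learn, and $F_i(t_i)$ is a lower bound on the cost of learning it.

For the noise part, let $P$ be a distribution with $k$ nonzero entries, and put

$$\sigma_P(c)=\sum_y\min\{P(y),c\},\qquad g_P(c)=\log\frac{\sigma_P(c)}{c}.$$

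Draw $Z\sim P$, and then draw $S$ uniformly from $(0,P(Z))$. The *index* of $P$ is the random variable $\xi_P=g_P(S)\in[0,\log k]$.

*Lemma 3.1:* The index has the following properties.

(a) $\mathbb E\xi_P=H(P)$. For $\gamma<\log k$, the law of $Z$ given $\{\xi_P>\gamma\}$ has entropy $\mathbb E[\xi_P\,|\,\xi_P>\gamma]$.

(b) For every $\gamma$, the function $P\mapsto\mathbb E[\xi_P-\gamma]^+$ is concave.

*Proof:* The proof is in Appendix A. ■

For weights $\mu_1,\mu_2\ge0$, and with independent indices, define

$$\Lambda(\mu_1,\mu_2)=\sum_xp^*(x)\,\mathbb E\min\big\{\mu_1\xi_{W_1(\cdot|x)},\ \mu_2\xi_{W_2(\cdot|x)}\big\}. \tag{3}$$

*Theorem 3.1:* Assume (A1)–(A3). If $(c_{12},c_{21})$ is sufficient, then there is $(t_1,t_2)\in\mathcal T$ such that

$$\mu_1\big(c_{12}-F_2(t_2)\big)+\mu_2\big(c_{21}-F_1(t_1)\big)\ \ge\ \Lambda(\mu_1,\mu_2)\quad\text{for all }\mu_1,\mu_2\ge0. \tag{4}$$

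*Proof:* The proof is in Appendix B. ■

For a coherent second hop, $\mathcal T=\{(1,1)\}$. The constraint $I(U;V)=C_B$ forces $X-U-V$, so $F_i(1)=I(X;Y_{3-i}|Y_i)$. Condition (4) becomes

$$\mu_1\big(c_{12}-I(X;Y_1|Y_2)\big)+\mu_2\big(c_{21}-I(X;Y_2|Y_1)\big)\ \ge\ \Lambda(\mu_1,\mu_2)\quad\text{for all }\mu_1,\mu_2\ge0. \tag{5}$$

The cut-set bound gives (5) with zero on the right. For positive weights, $\Lambda>0$ as soon as some input used by $p^*$ is noisy on both links.

*Remark 3.1:* The proof does not assume that either relay decodes. It first shows that, at almost every time, the message, the transcript, and the other symbols nearly determine one of the two received symbols. This step adapts the past–future conditioning of [9] and the comparison with $Q^n$ in [8]. It then bounds the cost of reaching such a state by a separately concave function, a method of Ma and Ishwar [15] and of Braverman et al. [16]. Our function is modeled on the index bounds for bandit problems [17], [18].

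### B. DF Achievable Rate

**Main idea:** The source uses a superposition code with many layers. Before each layer is decoded, the relays exchange only what is needed for that layer. The decoded layers then guide the rest of the conference. This subsection does not use (A1)–(A3).

Let $X^L$ be i.i.d. according to some $p(x)$, with output $V^L$. A *conference* is a sequence $\Pi=(\Pi_1,\dots,\Pi_K)$ of finite random variables. Each $\Pi_k$ has a sender $i_k$ and is of one of two kinds:

- a *description*, which satisfies $\Pi_k-(Y_{i_k}^L,\Pi^{k-1})-(X^L,V^L)$;
- a *layer*, which is a function of $X^L$.

The layers together must determine $X^L$. Let $\widetilde\Pi^{k-1}$ denote the layers among $\Pi^{k-1}$, and define

$$b_k=\big[I(\Pi_k;Y_{i_k}^L|\Pi^{k-1})-I(\Pi_k;Y_{3-i_k}^L|\Pi^{k-1})\big]^+,\qquad \rho_k=I(\Pi_k;Y_{i_k}^L,\Pi^{k-1}|\widetilde\Pi^{k-1}).$$

*Theorem 3.2:* For any conference and any $\lambda\in(0,1)$, the rate

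$$R_{\rm DF}=\min\Big\{\frac\lambda L\sum_{\text{layers }k}\rho_k,\ \ \overline\lambda C_M\Big\}$$

is achievable, provided that $C_{i,3-i}\ge\frac\lambda L\sum_{k:\,i_k=i}b_k$ for $i=1,2$.

*Proof:* The proof is in Appendix C. ■

Call a conference *lossless* if $p=p^*$ and, for each layer $k$, the posterior $P(\Pi_k=\cdot\,|V^L,\widetilde\Pi^{k-1})$ is a function of $(Y_{i_k}^L,\Pi^{k-1})$. Its *noise leakages* are

$$r_i=\tfrac1L\,I(\Pi;Y_i^L|X^L,Y_{3-i}^L),\qquad i=1,2.$$

*Corollary 3.1:* For any lossless conference, every pair satisfying

$$c_{i,3-i}\ge I(X;Y_i|Y_{3-i})+r_i,\qquad i=1,2, \tag{6}$$

is sufficient.

*Proof:* Descriptions are generated from $V^L$ and earlier messages, so $X^L-(V^L,\widetilde\Pi^{k-1})-\Pi^{k-1}$ is a Markov chain. For a layer, losslessness therefore gives $\Pi_k-(Y_{i_k}^L,\Pi^{k-1})-V^L$ and $\rho_k=I(\Pi_k;V^L|\widetilde\Pi^{k-1})$. These rates sum to $LC_B$.

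For a message of either kind with sender $i$, we now have $b_k=I(\Pi_k;Y_i^L|Y_{3-i}^L,\Pi^{k-1})$. The same mutual information is zero when the sender is $3-i$. Since $\Pi$ determines $X^L$, the chain rule gives

$$\sum_{k:\,i_k=i}b_k=I(\Pi;Y_i^L|Y_{3-i}^L)=L\,I(X;Y_i|Y_{3-i})+Lr_i.$$

Apply Theorem 3.2 with $\lambda=\lambda^*$. ■

*Remark 3.2:* The conference $(Y_1,Y_2,X)$ recovers [3, Corollary 3.2]. The conference $(Y_2,X)$, with relay 1 sending the layer, is the two-step scheme. Conferences with one final layer are essentially the schemes of [11], [13]. Theorem 3.2 combines them with multistage decoding.

### C. Exact Conferencing Rates for Flat First Hops

A first hop with independent links is *flat* if its inputs split into *clean* and *noisy* inputs such that, for $i=1,2$:

- for clean $x$, the row $W_i(\cdot|x)$ is a point mass;
- for noisy $x$, the rows $W_i(\cdot|x)$ are permutations of one distribution $P_i$;
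- if two different inputs can produce the output $y$ on link $i$, then for every noisy $x$, the value $W_i(y|x)$ is either zero or the smallest positive entry of $P_i$.

Typewriter links are flat. So are erasure links and Z links with $\epsilon_1,\epsilon_2\le1/2$.

*Theorem 3.3:* Assume (A1)–(A3), a flat first hop, and a coherent second hop. Then $(c_{12},c_{21})$ is sufficient if and only if (5) holds.

*Proof:* Necessity is Theorem 3.1. For sufficiency, we use Corollary 3.1 and the fact that the sufficient set is closed and convex. By the separating hyperplane theorem, it is enough to find, for each $\mu_1,\mu_2>0$, lossless conferences with $\mu_1r_1+\mu_2r_2$ at most $\Lambda(\mu_1,\mu_2)$ plus an arbitrarily small amount.

Let $P_i$ have $k_i$ nonzero entries. By symmetry, assume $\Gamma:=\mu_2\log k_2\le\mu_1\log k_1$. Put $w_i(y)=W_i(y|x)$ for any noisy $x$ that can produce $y$. Flatness makes this independent of the choice of $x$. If there is no such $x$, let $w_i(y)$ be the smallest positive entry of $P_i$.

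Take $L=1$. Relay $i$ privately draws $S_i$ uniformly from $(0,w_i(Y_i))$ and computes $\xi_i=g_{P_i}(S_i)$. Fix an integer $A$. In steps $a=1,\dots,A$, the relays do the following until one of them stops.

1. Relay 2 says whether $\mu_2\xi_2\le a\Gamma/A$. If so, it announces $Y_2$ and stops.
2. Otherwise, relay 1 says whether $\mu_1\xi_1\le a\Gamma/A$. If so, it stops.

Relay 1 then sends the single layer $X$.

If relay 2 stops, relay 1 knows $V$. Relay 1 can stop only before step $A$, and then $\xi_1<\log k_1$. In that case $S_1$, and hence $w_1(Y_1)$, exceeds the smallest positive entry of $P_1$. By flatness, $Y_1$ determines $X$. The conference is therefore lossless.

Clean inputs contribute no leakage. Given a noisy input $x$, the pairs $(Y_i,\xi_i)$ are independent and distributed as in Lemma 3.1 with $P=W_i(\cdot|x)$. If relay $3-i$ stops, the transcript says of relay $i$ only that $\xi_i$ exceeds some threshold. By Lemma 3.1(a), the remaining entropy of $Y_i$ is then the conditional mean of $\xi_i$. The leakage of relay $i$ given $x$ is thus at most $\mathbb E[\xi_i\mathbf 1\{\text{relay }i\text{ stops}\}\,|\,x]$.

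The weighted index of the relay that stops is within $\Gamma/A$ of the smaller weighted index. Hence $\mu_1r_1+\mu_2r_2\le\Lambda(\mu_1,\mu_2)+\Gamma/A$. Let $A\to\infty$. ■

*Corollary 3.2:* For erasure links with $\epsilon_1\le\epsilon_2\le1/2$ and a coherent second hop, the sufficient pairs are exactly those satisfying (5) with

$$\Lambda(\mu_1,\mu_2)=\int_0^{\min\{\mu_1,\mu_2\}}\prod_{i=1}^2\min\Big\{1,\frac{\epsilon_i}{1-2^{-\gamma/\mu_i}}\Big\}\,d\gamma. \tag{7}$$

In particular, $c_{\rm sum}=I(X;Y_1|Y_2)+I(X;Y_2|Y_1)+\Psi$, where

$$\Psi=h(\epsilon_1)+\epsilon_1(1-\epsilon_2)\log\frac{\epsilon_2}{1-\epsilon_2}+\epsilon_1(1-2\epsilon_2)\log e. \tag{8}$$

For Z links, the same holds with (7) and (8) multiplied by $p^*(1)$.

*Proof:* For $P=(1-\epsilon,\epsilon)$, we have $\sigma_P(c)=c+\epsilon$ on $[\epsilon,1-\epsilon]$. Thus $\xi_P\le 1$, and $\Pr\{\xi_P>\gamma\}=\min\{1,\epsilon/(1-2^{-\gamma})\}$ for $0<\gamma<1$. This gives (7). For equal weights, the substitution $u=1-2^{-\gamma}$ gives $\Lambda(1,1)=\Psi$. The proof of Theorem 3.3 shows that the resulting bound on the sum is approached. ■

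*Remark 3.3:* Expression (8) is the infinite-round rate of Ma and Ishwar [15] for computing the AND of two independent bits at one terminal. The stopping protocol extends those of [15], [16]. For erasure links, the new content is the converse: no source codebook or relaying strategy does better than computing the common erasures.

For erasure links, we can also treat second hops that do not need full cooperation.

*Theorem 3.4:* Consider erasure links with $\epsilon_1\le\epsilon_2\le1/2$. Suppose that the second hop has a unique optimal input, under which $X_1-X_0-X_2$ is a Markov chain. Then

$$c_{\rm sum}=\Psi+\min_{(t_1,t_2)\in\mathcal T}\big[t_1\epsilon_1(1-\epsilon_2)+t_2\epsilon_2(1-\epsilon_1)\big]\log q. \tag{9}$$

*Proof:* For erasure links, $I(U;V)=(1-\epsilon_1\epsilon_2)I(U;X)$ and $I(U;Y_{3-i}|Y_i)=\epsilon_i(1-\epsilon_{3-i})I(U;X)$. Hence $F_i(t)=t\,\epsilon_i(1-\epsilon_{3-i})\log q$, and Theorem 3.1 gives the lower bound.

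For achievability, fix $(t_1,t_2)\in\mathcal T$. Split the first slot into fractions $1-t_2$, $1-t_1$, and $t_1+t_2-1$. These carry independent messages at rate $C_B$, decoded by relay 1 only, by relay 2 only, and by both.

In each part, use the conference of Theorem 3.3 with equal weights, in which either relay may be the decoder. When only relay $i$ needs the message, omit its final bin index. Its descriptions depend only on its erasure indicator, so this saves exactly $I(X;Y_i|Y_{3-i})$. The total rate approaches the expression in (9) at $(t_1,t_2)$.

The second hop is now a MAC with a common message of rate $R_0$ and private messages of rates $R_1,R_2$. By [19], with auxiliary variable $X_0$, it supports all rates per second-hop symbol with

$$R_i\le I(X_i;Y|X_{3-i},X_0),\quad R_1+R_2\le I(X_1,X_2;Y|X_0),\quad R_0+R_1+R_2\le C_M.$$

For $R_i=(1-t_{3-i})C_M$ and total rate $C_M$, these are the inequalities defining $\mathcal T$. ■

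Theorem 3.4 covers, for example, two orthogonal relay-to-destination channels for which the optimal joint input is unique.

### D. Binary Symmetric First Hop

For binary symmetric links, one observation and the posterior of $X^L$ determine the other observation. Every lossless conference with a single layer therefore has $r_1+r_2\ge h(p)$. With many layers, a relay can decode at the full rate without learning where its partner's errors are.

*Theorem 3.5:* There is an absolute constant $\kappa$ with the following property. Let the first hop consist of two independent binary symmetric links with crossover probability $p\in(0,1/2)$. Put $I_p=I(X;Y_1|Y_2)=h(2p(1-p))-h(p)$. Then $c_{12}=c_{21}=I_p+\kappa p$ is sufficient for every second hop. If the second hop is coherent, then

$$2I_p+p\ \le\ c_{\rm sum}\ \le\ 2I_p+2\kappa p. \tag{10}$$

*Proof:* Appendix D constructs a lossless conference with $r_1,r_2\le\kappa p$, and Corollary 3.1 applies. The index of $(1-p,p)$ is at least $-\log(1-p)\ge p$, so (5) gives the lower bound. ■

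## IV. Numerical Results

We take a coherent second hop and binary erasure links with $\epsilon_1=\epsilon_2=\epsilon$. The table gives $c_{12}+c_{21}$ in bits per source symbol.

| $\epsilon$ | One round [3] | Two-step scheme | Exact $c_{\rm sum}$ | Cut-set requirement |
|---|---|---|---|---|
| 0.01 | 0.181 | 0.101 | 0.049 | 0.020 |
| 0.1 | 1.118 | 0.649 | 0.479 | 0.180 |
| 0.3 | 2.183 | 1.301 | 1.218 | 0.420 |
| 0.5 | 2.500 | 1.500 | 1.500 | 0.500 |

The cut-set requirement is too small in every row. The two-step scheme is optimal at $\epsilon=1/2$. As $\epsilon\to0$, we have $c_{\rm sum}\sim2\epsilon(1+\log e)$, whereas the rate of [3] behaves as $2\epsilon\log(1/\epsilon)$. The saving is thus by an unbounded factor.

For binary symmetric links with $p\to0$, the scheme of [3] uses $(4+o(1))h(p)$ and the two-step scheme uses $(3+o(1))h(p)$. By Theorem 3.5, the minimum is $(2+o(1))h(p)$.

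## V. Conclusion

Under (A1)–(A3), we obtained a necessary condition for achieving the full-cooperation bound with any number of conferencing rounds. With a coherent second hop, it is exact for flat first hops, and it gives the right order of the excess rate for identical binary symmetric links. We have not determined the constant in the latter case. The full region for erasure probabilities above 1/2 also remains open, as do correlated links and general second hops.

## Appendix A
## Proof of Lemma 3.1

The continuous function $\sigma_P$ is the distribution function of $S$. Hence $\sigma_P(S)$ and $S/P(Z)$ are both uniform on $(0,1)$, and

$$\mathbb E\xi_P=\mathbb E\log\sigma_P(S)-\mathbb E\log\frac S{P(Z)}-\mathbb E\log P(Z)=H(P).$$

The function $g_P$ is continuous and nonincreasing. It equals $\log k$ up to the smallest positive entry of $P$, and it tends to $-\infty$. So for $\gamma<\log k$, we have $\{\xi_P>\gamma\}=\{S<c\}$ for some $c$ with $g_P(c)=\gamma$.

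Put $\nu_c(y)=\min\{P(y),c\}$. Given $\{S<c\}$, the variable $Z$ has law $P'=\nu_c/\sigma_P(c)$. Also, $S'=S/\sigma_P(c)$ is uniform on $(0,P'(Z))$, and $g_{P'}(S')=g_P(S)$. The conditional law of $\xi_P$ is therefore that of $\xi_{P'}$, which proves (a).

For a nonnegative vector $\nu$ with sum $|\nu|$, consider the concave function

$$f(\nu)=\sum_y\nu(y)\log\frac{|\nu|}{\nu(y)}-\gamma|\nu|.$$

By (a), $\mathbb E[\xi_P-\gamma]^+=f(\nu_c)$. On the support of $P$, the partial derivatives of $f$ at $\nu_c$ are $\log(c/\nu_c(y))$. They are nonnegative, and they vanish wherever $\nu_c(y)<P(y)$. Hence

$$\mathbb E[\xi_P-\gamma]^+=\max_{0\le\nu\le P}f(\nu).$$

For $\gamma\ge\log k$, both sides are zero. The right side is concave in $P$, which proves (b).

## Appendix B
## Proof of Theorem 3.1

Take codes with vanishing error probability and $H(M)=NC_{\rm upper}-o(N)$. Write $\mathbf X=(X_1,X_2)$. We pass to subsequences when needed.

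**Step 1: Consequences of achieving the bound.** We use Fano's inequality and the optimality condition $D(W(\cdot|x)\|Q)\le C_B$. They give

$$H(M)-o(N)\le I(X^n;V^n)\le nC_B-D(P_{V^n}\|Q^n),$$

$$H(M)-o(N)\le I(M;Y^m)\le mC_M-I(\mathbf X^m;Y^m|M).$$

Hence $n/N\to\lambda^*$, and

$$D(P_{V^n}\|Q^n)=o(n),\qquad I(\mathbf X^m;Y^m|M)=o(n),\qquad H(M|\mathbf X^m)=o(n). \tag{11}$$

By concavity of mutual information and (A2), the time-averaged input laws of both hops converge to the optimal ones. It follows that $H(V^n)=nH(V)+o(n)$ and $H(Y^m)=mH(Y)+o(n)$.

Let $\pi_j$ be the law of $\mathbf X_j$ given $(M,Y^{j-1})$. The expected mutual informations of the MAC under the inputs $\pi_j$ sum to $I(\mathbf X^m;Y^m|M)=o(n)$. Their expected masses outside the optimal support also sum to $o(n)$.

Distinct pairs in that support have distinct output laws, since otherwise the optimal input would not be unique. A law on that support with zero mutual information is thus a point mass. By compactness, $\sum_j\mathbb EH(\pi_j)=o(n)$. Consequently,

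$$H(\mathbf X^m|M)\le I(\mathbf X^m;Y^m|M)+\sum_j\mathbb EH(\pi_j)=o(n). \tag{12}$$

The pairs $(y_1^n,y_2^n)$ that produce a given transcript, or a given initial part of it, form a product set. By (A1), $Y_1^n$ and $Y_2^n$ are therefore independent given $M$ and any such part. Thus

$$NC_{21}\ge H(T|Y_1^n)=I(M;T|Y_1^n)+\big[H(Y_2^n|M)-H(Y_2^n|M,T)\big], \tag{13}$$

and likewise for $C_{12}$. Step 2 bounds the first term, and Steps 3 and 4 bound the bracket.

**Step 2: The message part.** Let $t_i=\lim H(X_i^m)/(mC_M)$. By (11) and (12), $H(\mathbf X^m)=mC_M+o(n)$, so $t_i\le1$. For any symbolwise function $G$ of $\mathbf X$,

$$H(G^m)\ge H(Y^m)-\sum_jH(Y_j|G_j)\ge mI(G;Y)-o(n).$$

Taking $G=X_i$ gives $t_iC_M\ge I(X_i;Y)$. The common parts computed from $X_1^m$ and from $X_2^m$ differ in $o(n)$ positions on average. Taking $G$ to be the first of them gives $I(X_1^m;X_2^m)\ge mI(X_0;Y)-o(n)$. Hence $(t_1,t_2)\in\mathcal T$.

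Let $J$ be uniform on $\{1,\dots,n\}$, and put $U=(J,X_1^m,V^{J-1})$. Write $X_J$ for the source symbol at time $J$. Since $X_1^m$ is a function of $V^n$, the chain rule gives

$$\begin{aligned}
nI(U;V_J)&\ge H(X_1^m)=nt_1C_B+o(n),\\
nI(U;Y_{2J}|Y_{1J})&\le H(X_1^m|Y_1^n)+o(n),\\
nI(U;V_J|X_J)&\le H(X_1^m|M)=o(n).
\end{aligned}$$

The second line uses $H(Y_2^n|Y_1^n)\ge H(V^n)-nH(Y_{1J})=nH(Y_2|Y_1)+o(n)$.

Bound the alphabet of $U$ by the support lemma [20], and pass to a limit. The limit is feasible in the definition of $F_1(t_1)$. Since $X_1^m$ is a function of $(Y_1^n,T)$, (12) now gives

$$I(M;T|Y_1^n)\ge I(M;X_1^m|Y_1^n)\ge nF_1(t_1)-o(n). \tag{14}$$

The same argument applies to relay 2.

**Step 3: One of the two symbols is nearly known.** Append $X_2^m$ to the transcript as a last message of relay 2, and call the result $T'$. The product-set property still holds. By (11), $H(M|T',Y_1^n)=o(n)$. Define the posteriors

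$$\alpha_j=P(Y_{1j}=\cdot\,|M,T',Y_{1,>j}),\qquad \beta_j=P(Y_{2j}=\cdot\,|M,T',Y_{2,<j}).$$

By conditional independence, neither changes if we also condition on symbols of the other relay.

Let $q_j$ be the conditional law of $Y_{2j}$ given $(T',Y_1^n,Y_{2,<j})$ when $V^n\sim Q^n$. If $\mathcal A\times\mathcal B$ is the product set of $T'$, then $q_j(z)$ is proportional to $Q(Y_{1j},z)\,w_j(z)$, where

$$w_j(z)=\sum_{z_{>j}:\ (Y_{2,<j},z,z_{>j})\in\mathcal B}\ \prod_{l>j}Q(Y_{1l},z_l).$$

The function $w_j$ depends only on $(T',Y_{1,>j},Y_{2,<j})$. Since $T'$ is a function of $V^n$, the chain rule for relative entropy gives

$$\sum_j\mathbb ED(\beta_j\|q_j)\le I(M;Y_2^n|T',Y_1^n)+D(P_{V^n}\|Q^n)=o(n). \tag{15}$$

Condition on $(M,T',Y_{1,>j},Y_{2,<j})$. This fixes $\alpha_j$, $\beta_j$, and $w_j$, and leaves $Y_{1j}\sim\alpha_j$. Fix $\delta>0$. Suppose that the source symbol $X_j$ is in the support of $p^*$, that $\alpha_j(y),\alpha_j(y')\ge\delta$ for some $y\ne y'$, and that $\beta_j(z),\beta_j(z')\ge\delta$ for some $z\ne z'$.

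Let $q$ and $q'$ be the values of $q_j$ for $Y_{1j}=y$ and $Y_{1j}=y'$. If both are within $\delta'<\delta/2$ of $\beta_j$ in every entry, then

$$\frac{Q(y,z)Q(y',z')}{Q(y,z')Q(y',z)}=\frac{q(z)\,q'(z')}{q(z')\,q'(z)}=1+O(\delta'/\delta).$$

For small $\delta'$, this contradicts (A3). By Pinsker's inequality, the conditional mean of $D(\beta_j\|q_j)$ is then at least a positive constant that depends only on $\delta$ and $W$.

By (15), this situation occurs for $o(n)$ indices on average. Source symbols outside the support of $p^*$ also number $o(n)$ on average. For all other indices, $\alpha_j$ or $\beta_j$ has at most one entry of size $\delta$ or more. Since $\delta$ is arbitrary,

$$\sum_j\mathbb E\min\{H(\alpha_j),H(\beta_j)\}=o(n). \tag{16}$$

**Step 4: The noise part.** By continuity, we may assume $\mu_1,\mu_2>0$. With independent indices, put

$$\Phi(\alpha,\beta)=\mathbb E\max\{\mu_1\xi_\alpha,\mu_2\xi_\beta\}.$$

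Since $\max\{a,b\}=b+[a-b]^+$, Lemma 3.1(b) shows that $\Phi$ is concave in each argument separately. Lemma 3.1(a) gives $\Phi(\alpha,\beta)\ge\max\{\mu_1H(\alpha),\mu_2H(\beta)\}$.

Fix $j$, condition on $(M,Y_{1,>j},Y_{2,<j})$, and reveal the messages of $T'$ one at a time. The posteriors of $Y_{1j}$ and $Y_{2j}$ start at $W_1(\cdot|X_j)$ and $W_2(\cdot|X_j)$, and they end at $\alpha_j$ and $\beta_j$.

By conditional independence, a message of relay $i$ leaves the posterior of $Y_{3-i,j}$ unchanged. It also preserves the mean of the posterior of $Y_{ij}$. So the expected value of $\Phi$ never increases. With (16), we obtain

$$\begin{aligned}
\sum_{i=1}^2\mu_iH(Y_i^n|M,T')&=\sum_j\mathbb E[\mu_1H(\alpha_j)+\mu_2H(\beta_j)]\\
&\le\sum_j\mathbb E\,\Phi(\alpha_j,\beta_j)+o(n)\\
&\le\sum_j\mathbb E\,\Phi\big(W_1(\cdot|X_j),W_2(\cdot|X_j)\big)+o(n).
\end{aligned}$$

By (12), replacing $T'$ by $T$ changes the left side by $o(n)$. Subtract this inequality from $\sum_i\mu_iH(Y_i^n|M)$, and use Lemma 3.1(a) and $a+b-\max\{a,b\}=\min\{a,b\}$. The result is

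$$\sum_{i=1}^2\mu_i\big[H(Y_i^n|M)-H(Y_i^n|M,T)\big]\ge n\Lambda(\mu_1,\mu_2)-o(n).$$

Combining this with (13) and (14), and dividing by $n$, proves (4).

## Appendix C
## Proof of Theorem 3.2

We code over $B$ blocks of $L$ symbols, combining superposition coding with Kaspi's interactive compression [21]. Fix $\delta>0$.

**Codebook generation:** For each layer $k$ and each choice of the earlier layers' messages, draw $\lceil2^{B(\rho_k-\delta)}\rceil$ codewords, with components distributed as $p(\pi_k|\widetilde\pi^{k-1})$. The layer codewords determine the source input.

For each description $k$ and each possible sequence of values of $\Pi^{k-1}$, independently draw $2^{B(I(\Pi_k;Y_{i_k}^L|\Pi^{k-1})+\delta)}$ codewords, with components distributed as $p(\pi_k|\pi^{k-1})$. Partition every codebook of step $k$ at random into $2^{B(b_k+2\delta)}$ bins.

**Encoding and decoding:** Before step $k$, both relays hold the sequences for $\Pi^{k-1}$. The sender looks for a codeword that is jointly typical with these sequences and its observation. For a description, it picks one such codeword at random. For a layer, it requires a unique one. It sends the bin index, and the other relay looks in that bin for the unique codeword typical with its own data.

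**Error analysis:** It suffices to bound the probability of a first error. We may therefore consider a run in which both relays are given the correct sequences after each step. We use increasing typicality tolerances in successive steps.

Averaged over the codebooks, the source input and the channel outputs are i.i.d. and hence typical. At a description, the covering lemma provides a codeword. The Markov lemma [20, Lemma 12.1] then shows that it is jointly typical with all earlier sequences, including the source input. At a layer, the true codeword is a blockwise function of the source input, so joint typicality is preserved.

In this run, given the earlier layers, the wrong codewords of a layer are independent of the observations and descriptions. By the packing lemma, the sender decodes the layer. The exponent of the number of wrong codewords in the announced bin is less than

$$\rho_k-b_k\le I(\Pi_k;Y_{3-i_k}^L,\Pi^{k-1}|\widetilde\Pi^{k-1}),$$

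so the other relay decodes it too. For a description, that exponent is less than $I(\Pi_k;Y_{3-i_k}^L|\Pi^{k-1})$, which is the Wyner–Ziv decoding condition.

Both relays thus learn the whole message, and they use the MAC as a single transmitter at any rate below $C_M$. Shortening the first slot by a factor $1-O(\delta)$ meets the link constraints. Let $\delta\to0$.

## Appendix D
## Proof of Theorem 3.5

Choose $L=2^\ell$ with $1/p\le L<2/p$, and let $X^L$ be uniform. A *node* is a dyadic interval $I\subseteq\{1,\dots,L\}$, and a node of depth $d$ has length $L/2^d$. A relay's *word* on $I$ is its observation on $I$. Let $\Delta_I$ be the Hamming distance between the two words.

**The layers.** We use Arıkan's transform [22]. For a singleton, $u^I(x)$ is the bit itself. If $I$ has halves $I'$ and $I''$, put

$$u^I_{2k-1}=u^{I'}_k\oplus u^{I''}_k,\qquad u^I_{2k}=u^{I''}_k.$$

This is a linear bijection, and $u^I_1$ is the parity on $I$. The layers are the bits $u_1,\dots,u_L$ of the root, evaluated at $X^L$. All have sender 1.

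Given $V^L$, the bits of $X^L$ are independent. A bit is uniform where the relays disagree. Elsewhere, it differs from their common observation with probability $\theta=p^2/(p^2+(1-p)^2)$.

For layer $k$ and a node $I$ of depth $d$, put $k_I=\lceil k/2^d\rceil$ and

$$\pi_I=P\big(u^I_{k_I}=1\,\big|\,V_I,u^I_{<k_I}\big).$$

The first $2a-2$ bits of a node are equivalent to the first $a-1$ bits of both halves. Given these bits and $V^L$, the next bits of the two halves are independent. Induction on the depth gives two facts:

- the layers $u_{<k}$ determine $u^I_{<k_I}$;
- for any partition of the root into nodes, the posterior of $u_k$ is a function of $u_{<k}$ and the numbers $\pi_I$ of that partition.

**A symmetry.** Suppose $\Delta_I=1$, and let $\hat x$ be either word. Given $V_I$, the vector $E=X_I\oplus\hat x$ has independent bits, one uniform and the others Bernoulli$(\theta)$. Let $a_k=P(u^I_{\le k}(E)=0\,|V_I)$, with $a_0=1$. Define $a'_k$ and $a''_k$ likewise for the two halves. Then

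$$a_{2k}=a'_ka''_k,\qquad a_{2k-1}=a'_ka''_k+(a'_{k-1}-a'_k)(a''_{k-1}-a''_k).$$

Both expressions are symmetric in the halves. By induction, $a_k$ does not depend on the position of the disagreement.

As long as $u^I_{<k}(X)=u^I_{<k}(\hat x)$, the next bits agree with probability $a_k/a_{k-1}$. In that case $\pi_I$ can be computed from $\hat x$ alone.

**Two tests.** The first description is a random string $\omega$ independent of the data, which supplies fresh public randomness for each test. Neither test ever gives a wrong answer. The first follows the equality protocol of [23].

*Equality test.* The relays exchange the inner products of their words with a uniformly random binary vector. They repeat this up to $L$ times and stop at the first mismatch. If there is none, both announce their words. When $\Delta_I\ge1$, each trial stops with probability $1/2$, so the expected number of bits exchanged is bounded by an absolute constant.

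*Distance test.* This is used when $\Delta_I$ is odd, with one relay as the *prover*. Each position is assigned at random to one of three classes. The prover announces its three class parities, and the other relay says whether exactly one differs from its own. They repeat this up to $L$ times and stop at the first "no". If there is none, the prover announces its word, and the other relay says whether $\Delta_I=1$.

When $\Delta_I\ge3$, all three parities differ with probability $(1-3^{1-\Delta_I})/4\ge2/9$. So the expected number of bits is again bounded by an absolute constant.

**The conference.** Initially the root is *open*. For $d=0,\dots,\ell$, do the following.

1. Run the equality test on each open node, which has depth $d$. Close the node if the words are equal.
2. Send the layers $u_k$ with $2^{d-1}<k\le2^d$. The parity of $X^L$ on every node of depth $d$ is now known.
3. On each open node, both relays announce their parities. If these differ, run the distance test, with the relay whose parity is correct as the prover. Close the node if $\Delta_I=1$. Replace every node that is still open by its two halves, which become open.

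There is also a *fallback rule*, checked before each layer. If a node was closed in step 3 and its known bits $u^I_{<k_I}(X)$ disagree with those of the prover's word, the other relay announces its word. Padding with empty messages gives a fixed finite schedule.

At each layer, the open and closed nodes partition the root. Every $\pi_I$ is a function of the transcript:

- On a node closed in step 1, or after the fallback, both words are public.
- On an open node, $k_I=1$ and $\Delta_I\ge1$, so $\pi_I=1/2$.
- On any other node, the symmetry applies with the prover's word as $\hat x$.

The conference is therefore lossless.

**The leakage.** We have $Lr_i\le H(\Pi|X^L,\omega)$. To bound this entropy, we give a self-delimiting record that determines $\Pi$ from $(X^L,\omega)$.

First record the set $G$ of positions where both links flip. Then, for each node that is ever open, record $\min\{\Delta_I,2\}$ and the following.

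- If $\Delta_I=0$, record nothing more. Both words are determined by $X^L$ and $G$.
- If $\Delta_I\ge2$, record all messages on this node.
- If $\Delta_I=1$ and $I\cap G=\emptyset$, record the equality test and the two parities. The prover's word is then $X_I$, every answer in the distance test is "yes", and the fallback is never used.
- If $\Delta_I=1$ and $I\cap G\ne\emptyset$, record the position of the disagreement and which link flipped there. This determines both words.

Nodes of the last kind are disjoint, so there are at most $|G|$ of them. Together with $G$, they take $O(1+|G|(\ell+1))$ bits. The expectation of this is bounded by an absolute constant, because $\mathbb E|G|=Lp^2<2p$ and $\ell<\log(2/p)$.

Given $(X^L,V^L)$, each remaining node takes a bounded expected number of bits. The number of nodes ever open is at most $1+2\,\#\{I:\Delta_I\ge2\}$. The relays disagree at each position independently, with probability at most $2p$. Hence

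$$\mathbb E\,\#\{I:\Delta_I\ge2\}\le\sum_{d=0}^{\ell}2^d\cdot\frac{(2pL2^{-d})^2}{2}\le4p^2L^2<16.$$

Thus $H(\Pi|X^L,\omega)\le\kappa$ for an absolute constant $\kappa$, and $r_i\le\kappa/L\le\kappa p$.
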